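# Nodal Domains and Student-*t* Estimation under *M*-Matrix Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian maximum likelihood estimator of an *M*-matrix exists from two observations in any dimension $p$. We ask what becomes of this property for the *t*-likelihood with $\nu$ degrees of freedom. For *M*-matrices supported on a graph, the likelihood of $n$ generic observations is bounded if and only if $n(N+\nu)\ge p+\nu$, where $N$ is the least number of nodal domains of an observation. The maximum is attained when the inequality is strict. Without prescribed zeros, $n$ must therefore grow linearly in $p$, whereas one observation suffices under diagonal dominance. We bound the estimation error of every global maximizer of this nonconvex likelihood. We also show that, even where the likelihood is unbounded, a local maximizer attains the Gaussian rate $\sqrt{\log p/n}$ once $n$ exceeds a power of $\log p$. Neither sparsity nor a bounded condition number is assumed.

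## 1 Introduction

A Gaussian distribution is totally positive exactly when its precision matrix is an *M*-matrix. This constraint is a strong regularizer. The maximum likelihood estimator (MLE) exists from two observations (Slawski and Hein, 2015; Lauritzen et al., 2019), and from one under diagonal dominance (Truell et al., 2021). When correlations are bounded away from one, its symmetrized Stein loss is of order $\sqrt{\log p/n}$ without any penalty (Soloff et al., 2020). Pavez (2022) obtained related results for graph Laplacians.

Stock returns, a main application (Agrawal et al., 2022), have heavy tails. A *t*-distribution is not totally positive, but an *M*-matrix constraint still expresses nonnegative partial correlations (Rossell and Zwiernik, 2021). The *t*-likelihood has been used with $\ell_1$ penalties (Finegold and Drton, 2011) and with Laplacian constraints (Cardoso et al., 2021). Ying, Cardoso and Palomar (2022) point out that their gradient projection method extends to it, over both *M*-matrices and diagonally dominant *M*-matrices. Their existence statements and error analysis, however, are Gaussian. This suggests a question: *how many observations does the sign-constrained t-likelihood need?*

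Without constraints, $p$ observations in general position are necessary and sufficient (Kent and Tyler, 1991; Dümbgen et al., 2015). Existence has also been studied for shrinkage penalties (Sun et al., 2014) and geodesically convex constraints (Yi and Tyler, 2026). For zero patterns, Vogel and Tyler (2014) left existence open and expected the Gaussian results to carry over. We know of no existence threshold or high-dimensional error bound for the *t*-likelihood under sign constraints.

This paper makes three contributions:

- We determine the existence threshold on every graph. It is governed by nodal domains for *M*-matrices and equals one under diagonal dominance. The same criterion applies to each stage of a reweighted $\ell_1$ method.
- We bound the error of all global minimizers of the negative log-likelihood. For *t* data with integer $\nu$, the bound is of order $\sqrt{\log(np)/n}$ from the first sample size above the threshold.
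- We prove that an accurate local minimizer exists far below the threshold. The main tool is a stability property: no near-minimizer of the Gaussian objective can fit any single observation unusually well.

We write $[p]=\{1,\dots,p\}$, $e_i$ for the standard basis vectors, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change between lines.

## 2 Preliminaries and Problem Formulation

We define the constraint sets and nodal domains, and then state the problem.

### 2.1 *M*-Matrices and Nodal Domains

Let $G$ be a graph on $[p]$, with $p\ge2$. The set $\mathcal M^p(G)$ consists of the symmetric positive definite matrices whose off-diagonal entries are nonpositive and vanish outside the edges of $G$. Its diagonally dominant part is
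$$\mathcal M_D^p(G)=\{\Theta\in\mathcal M^p(G):\Theta\mathbf 1\ge0\}.$$
We omit $G$ when it is complete.

Suppose $x\in\mathbb R^p$ has no zero entry, and delete from $G$ every edge $ij$ with $x_ix_j<0$. The connected components that remain are the *nodal domains* of $x$. We denote their number by $N_G(x)$.

### 2.2 Problem Formulation

Let $x_1,\dots,x_n\in\mathbb R^p$ be observations with known center zero, and let $\nu>0$. Put $q_k(\Theta)=x_k^\top\Theta x_k$ and $\alpha=(p+\nu)/n$. Up to an additive constant, the problem proposed by Ying et al. (2022) is
$$\underset{\Theta\in\mathcal S}{\text{minimize}}\quad F(\Theta):=-\log\det\Theta+\alpha\sum_{k=1}^n\log\big(\nu+q_k(\Theta)\big).\tag{1}$$
We take $\mathcal S=\mathcal M^p(G)$ or $\mathcal M_D^p(G)$.

The observations are *generic* if, for all $i\ne j$ and $k\ne l$,
$$x_{ki}\ne0,\qquad x_{ki}\ne x_{kj},\qquad x_{ki}x_{lj}\ne x_{kj}x_{li}.$$
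This holds almost surely when they have a joint density.

## 3 Existence of the Estimator

The results of this section are deterministic and assume only generic observations. They are proved in Appendix A.2.

### 3.1 *M*-Matrices

Define
$$N=\min_kN_G(x_k),\qquad \eta=N+\nu-\frac{p+\nu}{n}.\tag{2}$$

**Theorem 3.1.** *Let $\mathcal S=\mathcal M^p(G)$.*

1. *If $\eta>0$, the sublevel sets of $F$ are compact, so Problem (1) has a minimizer.*
2. *If $\eta=0$, then $F$ is bounded below.*
3. *If $\eta<0$, then $\inf_{\mathcal S}F=-\infty$.*

The obstruction comes from a single observation. A nonzero matrix in the closure of $\mathcal M^p(G)$ cannot annihilate two observations. It can annihilate $x_k$, and the smallest possible dimension of its kernel is then $N_G(x_k)$.

**Corollary 3.2.** *Let $\mathcal S=\mathcal M^p$, and suppose every observation has entries of both signs. Then a minimizer exists if $n>(p+\nu)/(\nu+2)$, and $F$ is unbounded below if $n<(p+\nu)/(\nu+2)$. If some observation has constant sign, the threshold is $(p+\nu)/(\nu+1)$.*

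### 3.2 Diagonally Dominant *M*-Matrices

**Theorem 3.3.** *Let $\mathcal S=\mathcal M_D^p(G)$. For every $n\ge1$, the sublevel sets of $F$ are compact and Problem (1) has a minimizer.*

Diagonal dominance saves one observation in the Gaussian case. For fixed $\nu$, the saving is proportional to $p$.

### 3.3 Regularized Problems

**Corollary 3.4.** *Let $\lambda_{ij}=\lambda_{ji}\ge0$, and let $G_0$ be the graph of pairs with $\lambda_{ij}=0$. The three conclusions of Theorem 3.1 hold for $F(\Theta)+\sum_{i\ne j}\lambda_{ij}|\Theta_{ij}|$ on $\mathcal M^p$, with $N$ computed in $G_0$.*

In the first stage of the method of Ying et al. (2022), all weights are positive. Then $N=p$, and two observations suffice. A later stage is governed by the nodal domains in its unpenalized edges. The SCAD and MCP penalties that these stages approximate are bounded, so they cannot make an unbounded objective bounded.

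## 4 Analysis of Estimation Error

We now study the accuracy of global and local minimizers. Write
$$L=\log(np),\qquad \delta=\sqrt{L/n}.$$

**Assumption 4.1.** The observations are $x_k=r_k(\Sigma^\star)^{1/2}u_k$, where $\Theta^\star=(\Sigma^\star)^{-1}\in\mathcal S$. The $u_k$ are independent and uniform on the sphere of radius $\sqrt p$. The vector of radii $r_k>0$ is independent of them. Moreover, $p\ge8$, $\nu\le p/2$ and $n\ge L$.

**Remark 4.2.** This covers all elliptical distributions with a density. No moments are required, and the $\nu$ in (1) need not match the true tails.

The scale of $\Theta^\star$ is not identified in this model, so we measure the error in shape. With $s(\Theta)=\operatorname{tr}(\Theta\Sigma^\star)/p$, define
$$\ell(\Theta)=\log s(\Theta)-\frac1p\log\det(\Theta\Sigma^\star),\qquad 
\ell_{\rm sym}(\Theta)=\frac12\Big(\frac{s(\Theta)\operatorname{tr}(\Theta^{-1}\Theta^\star)}p-1\Big).$$
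These are the Stein loss and the symmetrized Stein loss of $\Theta/s(\Theta)$, per coordinate. They satisfy $0\le\ell\le2\ell_{\rm sym}$.

The next theorem is proved in Appendix A.3.

**Theorem 4.3.** *Under Assumption 4.1, the following holds with probability at least $1-C(np)^{-2}$.*

1. *If $\mathcal S=\mathcal M_D^p(G)$, every global minimizer satisfies $\ell(\widehat\Theta)\le C\delta$.*
2. *If $\mathcal S=\mathcal M^p(G)$ and $\eta>0$, every global minimizer satisfies*
$$\ell(\widehat\Theta)\le C\delta+\frac Cn\log\frac{R}{\min(\eta,1)},\qquad R=\frac{\max_kr_k}{\min_kr_k}.$$

For integer $\nu$, a positive $\eta$ is at least $1/n$. For *t* data with at least one degree of freedom, $r_k^2$ is a ratio of normalized chi-square variables, so $\log R\le CL$ with probability at least $1-C(np)^{-2}$. The second bound is then $C\delta$, with no margin needed above the threshold.

Since $N\ge1$, every case with $\eta\le0$ satisfies $n(\nu+1)\le p+\nu$. The following theorem, proved in Appendix A.4, treats this range.

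**Theorem 4.4.** *There is a universal constant $C_1$ with the following property. Let $\mathcal S=\mathcal M^p(G)$ and $\beta\in(0,1)$. Suppose that Assumption 4.1 holds and*
$$n(\nu+1)\le p+\nu,\qquad \beta n^{1/4}\ge C_1L^7.$$
*With probability at least $1-\beta$, Problem (1) has a local minimizer $\widehat\Theta$ such that*
$$\ell_{\rm sym}(\widehat\Theta)\le C\sqrt{\frac{\log p}{n}},\qquad 
\max_k\left|\frac{q_k(\widehat\Theta)}{s(\widehat\Theta)\,q_k(\Theta^\star)}-1\right|\le\frac{CL^7}{\beta n^{1/4}}.$$

The first bound has the order that Soloff et al. (2020, Theorem 2) prove minimax for Gaussian data when $p$ exceeds a fixed power of $n$. The second says that the estimator recovers all $n$ latent radii up to a common factor. Concentration of this kind is known for unconstrained scatter estimators with $n>p$ (Romanov et al., 2023), whereas here $p$ may be exponential in a power of $n$. An unbounded likelihood with a consistent local maximizer is familiar from normal mixtures (Hathaway, 1985).

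## 5 Examples

### 5.1 Line and Band Graphs

Fix $n$ and $\nu$, and let $p\to\infty$. Take $G$ to be the line graph and $\Sigma^\star_{ij}=\rho^{|i-j|}$, with $0\le\rho<1$. The signs of an observation are those of a Gaussian autoregression, which changes sign at each step with probability $\arccos(\rho)/\pi$. By ergodicity, $N/p$ converges in probability to this number. With probability tending to one, the MLE therefore exists if
$$n>\pi/\arccos\rho,$$
and does not exist under the reverse strict inequality. For $\rho=0.9$, seven observations suffice.

Now let $\Sigma^\star=I$, and join $i$ to $j$ when $0<|i-j|\le b$. A vertex $i>b$ is leftmost in its nodal domain exactly when its $b$ predecessors all have the opposite sign. Hence $N/p\to2^{-b}$, and the threshold is $2^b$.

The sign constraint is essential in both examples. With the zero pattern alone, $F$ is unbounded below on every connected graph when $n<(p+\nu)/(\nu+1)$; see Appendix A.2. Thus the extension anticipated by Vogel and Tyler (2014) fails for global maximizers of the *t*-likelihood, even on a line.

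### 5.2 Stock Returns

Take $p=500$, $\nu=4$ and $\mathcal S=\mathcal M^p$. If some stocks rise and some fall on each day, the likelihood is unbounded for $n\le83$ and has a maximizer for $n\ge85$. One day on which all stocks fall raises the requirement to $n\ge101$. Adding an observation can therefore destroy existence.

## 6 Conclusions

For fixed $\nu$, the *t*-likelihood over all *M*-matrices needs linearly many observations to have a global maximizer, but only polylogarithmically many to have an accurate local one. Diagonal dominance removes this gap. We have not decided attainment at $\eta=0$, optimized the power of $L$ in Theorem 4.4, or determined which stationary point a given algorithm reaches.

## Appendix A: Proofs

Appendix A.1 contains the lemmas, and Appendices A.2–A.4 prove the main results. We first set up notation for the probabilistic arguments.

Condition on the radii and relabel so that $r_1\ge\dots\ge r_n$. Let $u$ be an independent copy of $u_1$, and set
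$$X(u)=I-uu^\top,\qquad \bar X=\frac1n\sum_kX(u_k),\qquad 
A(\Theta)=\frac{(\Sigma^\star)^{1/2}\Theta(\Sigma^\star)^{1/2}}{p\,s(\Theta)}.$$
For $A\succeq0$ of trace one, define
$$y_k(A)=u_k^\top Au_k,\qquad \ell(A)=-\tfrac1p\log\det(pA),\qquad \sigma(A)=\|A-I/p\|_F.$$
Then $\ell(A(\Theta))=\ell(\Theta)$ and $q_k(\Theta)=p\,s(\Theta)\,r_k^2\,y_k(A(\Theta))$.

Let $\mathcal A$ be the set of unit vectors in the planes $V_{ij}=(\Sigma^\star)^{1/2}\operatorname{span}(e_i,e_j)$. Put
$$\mathcal K=\operatorname{conv}\{aa^\top:a\in\mathcal A\},\qquad \|Y\|_{\mathcal A}=\sup_{a\in\mathcal A}|a^\top Ya|.$$
Finally, $\mathcal H$ is the space of functions $u\mapsto u^\top Mu$ with $M$ symmetric and $\operatorname{tr}M=0$, equipped with the $L^2$ norm $\|\cdot\|$. Its elements have mean zero, and it contains every entry of $X$.

### A.1 Lemmas

The first lemma is standard (Boman et al., 2005). It shows that $A(\Theta)\in\mathcal K$ for every $\Theta\in\mathcal M^p$.

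**Lemma A.1.** *A positive definite matrix lies in $\mathcal M^p(G)$ if and only if it is a finite sum of matrices $vv^\top$, where each $v$ has either one nonzero entry, or two of opposite signs at the ends of an edge of $G$. For a matrix in $\mathcal M_D^p(G)$, each $v$ can be taken proportional to some $e_i$ or $e_i-e_j$.*

*Proof.* Sufficiency is clear. In the diagonally dominant case,
$$\Theta=\sum_i(\Theta\mathbf1)_ie_ie_i^\top+\sum_{i<j}|\Theta_{ij}|(e_i-e_j)(e_i-e_j)^\top.$$
In general, $\Theta^{-1}$ is entrywise nonnegative, so $d=\Theta^{-1}\mathbf1$ is positive. The matrix $\operatorname{diag}(d)\Theta\operatorname{diag}(d)$ has row sums $d_i>0$. Apply the identity to it and undo the scaling. ∎

The next lemma uses the test vectors of the nodal domain theorem (Davies et al., 2001).

**Lemma A.2.** *Let $\Theta\in\mathcal M^p(G)$, let $x$ have no zero entry, and write $N'=N_G(x)$ and $q=x^\top\Theta x$.*

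1. *The $N'$ smallest eigenvalues of $\Theta$ sum to at most $q/\min_ix_i^2$.*
2. *Let $B$ be diagonal with $B_{ii}=1/(|D|x_i^2)$, where $D$ is the nodal domain containing $i$. Then $x^\top Bx=N'$ and $\operatorname{tr}(B\Theta^{-1})\ge N'^2/q$.*

*Proof.* Let $x_D$ equal $x$ on $D$ and zero elsewhere. If $i$ and $j$ lie in different domains, then $\Theta_{ij}x_ix_j\ge0$. Hence
$$\sum_Dx_D^\top\Theta x_D\le q.$$
The $x_D$ are orthogonal, so Ky Fan's principle gives the first claim. The vectors $B^{1/2}x_D$ are orthonormal. Applying $v^\top M^{-1}v\ge1/(v^\top Mv)$ to them, with $M=B^{-1/2}\Theta B^{-1/2}$, gives
$$\operatorname{tr}(B\Theta^{-1})\ge\sum_D\frac1{x_D^\top\Theta x_D}\ge\frac{N'^2}q.\qquad∎$$

**Lemma A.3.** *Let $p\ge8$, and let $A\succeq0$ have trace one.*

1. *If $h\in\mathcal H$ and $\|h\|\le1$, then $\mathbb Ee^{th}\le e^{2t^2}$ for $|t|\le1/4$.*
2. *For a unit vector $a$ and $t>0$, $\mathbb P(|a^\top u|\le t)\le t$.*
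3. *$\mathbb E(u^\top Au-1)^2\le2\sigma^2(A)$, and $\sigma^2(A)\le\min\{2\ell(A),\ 4\ell(A)/p+16\ell(A)^2\}$.*
4. *$-\mathbb E\log(u^\top Au)\le\frac47\ell(A)$.*

*Proof.* (1) For $h=u^\top Mu\in\mathcal H$, we have $\|h\|^2=\frac{2p}{p+2}\|M\|_F^2$. Write $u=\sqrt p\,z/|z|$ with $z$ standard Gaussian. Then $h(u)=\mathbb E[z^\top Mz\mid u]$. Jensen's inequality and the chi-square moment generating function give the claim.

(2) The density of $a^\top u$ is at most $\Gamma(p/2)/\big(\sqrt{\pi p}\,\Gamma((p-1)/2)\big)\le(2\pi)^{-1/2}$.

(3) The variance bound follows from the formula in (1). Pinsker's inequality for the eigenvalues of $A$ gives $\sigma^2\le2\ell$. For the last bound, apply
$$x-\log(1+x)\ge\tfrac14\min(x^2,|x|),\qquad x>-1,\tag{3}$$
to the eigenvalues of $pA-I$. Their squares then sum to at most $4p\ell+(4p\ell)^2$.

(4) Put $\theta=p/(2(p-1))\le4/7$. In this paragraph, $v_j$ denotes the $j$th coordinate of $u$, and $Z=\sum_j\mu_jv_j^2$. On the open probability simplex, the function
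$$\mu\mapsto\mathbb E\log Z-\frac\theta p\sum_j\log(p\mu_j)$$
tends to infinity at the boundary, because $\mathbb E\log Z\ge\mathbb E\log v_1^2$. It vanishes at the uniform vector, so it suffices to show that a minimizer is uniform.

Suppose instead that a minimizer has largest entry $\mu_1$ and smallest entry $\mu_2<\mu_1$. Equality of the first two partial derivatives gives
$$\frac{\theta(\mu_1-\mu_2)}{p\mu_1\mu_2}=\mathbb E\frac{v_2^2-v_1^2}Z=2(\mu_1-\mu_2)\,\mathbb E\frac{v_1^2v_2^2}{Z^2}.$$
The second equality holds because $(v_2\partial_1-v_1\partial_2)(v_1v_2/Z)$ has mean zero by rotation invariance. With $W_j=\mu_jv_j^2/Z$, we obtain $\mathbb EW_1W_2=1/(4(p-1))$. However, almost surely,
$$W_1W_2=W_1(1-W_1)\frac{\mu_2v_2^2}{\sum_{j\ge2}\mu_jv_j^2}<\frac14\,\frac{v_2^2}{\sum_{j\ge2}v_j^2}.$$
The right side has mean $1/(4(p-1))$, a contradiction. ∎

We record a consequence of part (1). Fix at most $2p^2$ subspaces of $\mathcal H$, each of dimension at most three, and take independent copies $u'_1,\dots,u'_m$ of $u$, for any $m\ge1$. A Chernoff bound for an orthonormal basis of each subspace shows that, with probability at least $1-(np)^{-4}$,
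$$\Big|m^{-1/2}\sum_{j\le m}h(u'_j)\Big|\le CL\|h\|\quad\text{for every }h\text{ in these subspaces}.\tag{4}$$

**Lemma A.4.** *Let $\varepsilon_0=(np)^{-22}$. There is a universal $C_0\ge1$ such that, with probability at least $1-C(np)^{-2}$:*

1. *$\|\bar X\|_{\mathcal A}\le C_0\delta$, and $\|X(u_k)\|_{\mathcal A}\le C_0L$ for all $k$.*
2. *For every $A\in\mathcal K$, at most one $y_k(A)$ is less than $\varepsilon_0$.*
3. *$(a^\top u_k)^2\ge\varepsilon_0$ for all $k$ and all unit $a$ proportional to some $(\Sigma^\star)^{1/2}e_i$ or $(\Sigma^\star)^{1/2}(e_i-e_j)$.*

*In addition, an average of at least $n$ independent copies of $X(u)$ has expected $\|\cdot\|_{\mathcal A}$-norm at most $C\delta$.*

*Proof.* For unit $a\in V_{ij}$, the functions $a^\top Xa$ have norm at most $\sqrt2$ and span a space of dimension at most three. Thus (4) bounds each $X(u_k)$. Lemma A.3(1) with $t=\delta/4$, applied to orthonormal bases of these spaces, bounds the averages both in probability and in expectation.

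Take $t=(np)^{-5}$ in Lemma A.3(2). A union bound gives (3). For (2), let $w_k,w_l$ be the projections of $u_k,u_l$ onto $V_{ij}$. Conditioning on $u_k$ shows that $|\det(w_k,w_l)|\ge t^2$ with probability at least $1-2t$. On that event, the least eigenvalue of $w_kw_k^\top+w_lw_l^\top$ on $V_{ij}$ is at least $t^4/(2p)\ge2\varepsilon_0$. A union bound gives $y_k+y_l\ge2\varepsilon_0$ on $\mathcal K$ for all $k\ne l$. ∎

Define the convex function
$$\Xi(A)=\max_{0\le j\le n}\sum_{k\le j}\big(-\log y_k(A)\big).$$
Put $\Lambda(A)=-\log\min_ky_k(A)$ if this minimum is below $\varepsilon_0$, and $\Lambda(A)=0$ otherwise. The next proof uses Maurey's sampling method (Pisier, 1981). Its second part applies the method at several scales, as in Rudelson and Vershynin (2008).

**Lemma A.5.** *With probability at least $1-C(np)^{-2}$, every positive definite $A\in\mathcal K$ satisfies:*

1. *$\Xi(A)\le n\big(0.6\,\ell(A)+C\delta\big)+\Lambda(A)$.*
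2. *If $\max_k|y_k(A)-1|\le1/2$, then $\frac1n\sum_k(y_k(A)-1)^2\le C\big(L\sigma^2(A)+L^5/n\big)$.*

*Proof.* We intersect the events below with that of Lemma A.4.

Put $\zeta=\varepsilon_0/(np)$. The trace-one positive semidefinite matrices on $V_{ij}$ form a disk whose boundary consists of the matrices $aa^\top$. An inscribed regular polygon with $\lceil4/\zeta\rceil$ vertices contains the concentric disk of relative radius $1-\zeta$. Let $\mathcal N$ collect these vertices over all planes, so that $\log|\mathcal N|\le CL$.

For each $A\in\mathcal K$, there is then a trace-one $A'\succeq0$ with $A^\circ=(1-\zeta)A+\zeta A'\in\operatorname{conv}\mathcal N$. It satisfies
$$\ell(A^\circ)\le\ell(A)+2\zeta,\qquad |u^\top(A^\circ-A)u|\le\varepsilon_0/n\quad\text{for all }u.\tag{5}$$
Let $A^J$ be the average of $J$ independent draws from $\mathcal N$ with mean $A^\circ$.

(1) For $0<\kappa\le1/16$, put $\psi(y)=(y^{-\kappa}-1)/\kappa+y-1$. Define $\varphi$ by $\varphi(1)=\varphi'(1)=0$ and $\varphi''(y)=\max(y,\kappa)^{-2}$. Then $0\le\varphi(y)\le y-1-\log y$. We claim that
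$$\sup_{y>0,\ y\ne1}\frac{(\psi(y)-\varphi(y))_+}{(y-1)^2(1+y^{-1/8})}\longrightarrow0\quad\text{as }\kappa\to0.$$
Fix $y_0\le1/2$. On $[y_0,\infty)$, the difference $\psi''-\varphi''$ tends to zero uniformly, and Taylor's formula at $1$ applies. On $(0,y_0]$, we have $\psi\le16y^{-1/16}$, so the ratio is at most $64y_0^{1/16}$. Letting $y_0\to0$ proves the claim.

Let $y=u^\top Mu$ with $M\in\mathcal K$. Lemma A.3 gives $\mathbb E(y-1)^4\le C\sigma^4(M)$ and, by convexity, $\mathbb Ey^{-1/4}\le C$. By the claim and Cauchy–Schwarz, we can fix a universal $\kappa$ such that
$$\mathbb E\psi(y)\le\mathbb E\varphi(y)+\sigma^2(M)/100.\tag{6}$$

The products $\prod_{k\le j}y_k(M)^{-\kappa}$ form a submartingale, and $\log\mathbb Ey^{-\kappa}\le\kappa\mathbb E\psi(y)$. Take $J=\lceil1/\delta\rceil$. Doob's inequality and a union bound show that, with probability at least $1-(np)^{-2}$, all averages $M$ of $J$ elements of $\mathcal N$ satisfy
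$$\Xi(M)\le n\,\mathbb E\psi(u^\top Mu)+CJL.\tag{7}$$

Now average over $M=A^J$. We have $\mathbb E\sigma^2(A^J)\le\sigma^2(A^\circ)+1/J$. Since $\varphi''\le\kappa^{-2}$ and $\mathbb E(a^\top u)^4\le3$, we also have
$$\mathbb E\varphi(u^\top A^Ju)\le\mathbb E\varphi(u^\top A^\circ u)+C/J\le\tfrac47\ell(A^\circ)+C/J,$$
using Lemma A.3(4). Convexity of $\Xi$, together with (6), (7) and $\sigma^2\le2\ell$, yields
$$\Xi(A^\circ)\le n\big(\tfrac47+\tfrac1{50}\big)\ell(A^\circ)+Cn\delta.$$
Finally, (5) and Lemma A.4(2) give $\Xi(A)\le\Xi(A^\circ)+1+\Lambda(A)$.

(2) For each dyadic $t\in[1/n,1/2]$, take $J=\lceil CL^3/t^2\rceil$. If $\|X(u)\|_{\mathcal A}\le C_0L$, Hoeffding's inequality and (5) show that $|u^\top(A^J-A)u|\le t/4$, except with probability $(np)^{-3}$ over $A^J$. By (4), a union bound and Markov's inequality, some realization $M$ of $A^J$ therefore satisfies
$$\max_k|y_k(M)-y_k(A)|\le t/4,\qquad \mathbb P_u\big(|u^\top(M-A)u|>t/4\big)\le1/n.$$

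A binomial variable exceeds twice its mean by $x$ with probability at most $e^{-x}$. Hence, with probability at least $1-(np)^{-2}$, for all these $t$ and all averages $M$ of $J$ elements of $\mathcal N$,
$$\#\{k:|y_k(M)-1|>t/2\}\le2n\,\mathbb P_u\big(|u^\top Mu-1|>t/2\big)+CJL.$$
Combining these bounds with Chebyshev's inequality for $u^\top Au$ gives
$$\#\{k:|y_k(A)-1|>t\}\le C\big(n\sigma^2(A)+L^4\big)/t^2.$$
Multiply by $4t^2$ and sum over the $O(L)$ scales. Deviations of size at most $2/n$ contribute at most $4/n$ in total. ∎

The last lemma concerns a convex Gaussian objective. Let $\mathcal C$ be the set of matrices $(\Sigma^\star)^{1/2}\Theta(\Sigma^\star)^{1/2}$ of trace at most two, with $\Theta\in\mathcal M^p(G)$. It is convex and contains $I/p$. For symmetric $Y$, define
$$f_Y(A)=\operatorname{tr}A-1-\tfrac1p\log\det(pA)-\langle Y,A\rangle,\qquad g_Y=f_Y-\min_{\mathcal C}f_Y.$$
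The minimum is attained, since $\mathcal C$ is bounded and $f_Y$ diverges at singular matrices.

Take $m=\lceil\sqrt n\rceil$ fresh copies $u'_j$ of $u$, and put
$$Y'=\frac1n\sum_{j\le m}X(u'_j),\qquad W(Y)=\mathbb E_{Y'}\sup_{A\in\mathcal C}\{\langle Y',A\rangle-g_Y(A)\}\ge0.$$
Thus $W$ measures the gain from refitting to $m$ new observations. The lemma says that, if this gain is small, no near-minimizer can adapt to one new observation.

**Lemma A.6.** *Suppose $\delta$ is below a sufficiently small universal constant. Let $Y$ be deterministic, with*
$$\|Y\|_{\mathcal A}\le2C_0\delta,\qquad W(Y)\le\gamma,\qquad L/n\le\gamma\le\delta.$$
*With probability at least $1-2(np)^{-3}$, every $A\in\mathcal C$ with $g_Y(A)\le\gamma$ satisfies*
$$|\langle X(u),A\rangle|\le CL^2\gamma n^{3/4}.$$

*Proof.* Let $A_0$ minimize $f_Y$, and let $\mathcal T=\{A\in\mathcal C:g_Y(A)\le\gamma\}$. Comparison with $I/p$ gives
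$$(\operatorname{tr}A-1-\log\operatorname{tr}A)+\ell(A/\operatorname{tr}A)\le C\delta\qquad(A\in\mathcal T).$$
Thus $3/4\le\operatorname{tr}A\le4/3$ on $\mathcal T$. By Lemma A.3(3) and (4), $|\langle X(u),A_0\rangle|\le CL\sqrt\delta$ except with probability $(np)^{-4}$. This is within the claimed bound, so it remains to control $A-A_0$.

Suppose that, for some $z>0$, the set
$$\{u:|\langle X(u),A-A_0\rangle|>z\text{ for some }A\in\mathcal T\}$$
has probability greater than $(np)^{-3}$. We show that $z\le CL^2\gamma n^{3/4}$.

*Step 1: average the near-minimizers.* The displayed set is a union of open sets indexed by $A$. It therefore contains a measurable set $\mathcal B$, of probability greater than $(np)^{-3}$, on which a witness $A_u\in\mathcal T$ can be chosen measurably with finitely many values.

Using Lemma A.1, write
$$A_u=\sum_e\pi_e(u)a_ea_e^\top,\qquad A_0=\sum_e\pi_e^0a_ea_e^\top,$$
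over a common finite family of vectors $a_e\in\mathcal A$, with nonnegative coefficients. Set
$$\pi_e=\tfrac12\big(\pi_e^0+\mathbb E[\pi_e(u)\mid\mathcal B]\big),\qquad \tilde A=\sum_e\pi_ea_ea_e^\top,\qquad b_e=(p\tilde A)^{-1/2}a_e.$$
Then $\tilde A\in\mathcal T$, $\tilde A\succeq A_0/2$, and $p\sum_e\pi_eb_eb_e^\top=I$.

*Step 2: solve a regularized regression.* Put $\varepsilon=c/L$, with $c$ small, and $\tau=\sqrt m/(4n\varepsilon)$. Let $\xi_e=a_e^\top Xa_e$. Among symmetric matrices $B$ with entries in $\mathcal H$, minimize
$$\sum_e\pi_e\sqrt{\|h_e\|^2+n^{-2}}+\frac\tau{2p}\mathbb E\|B(u)\|_F^2,\qquad h_e:=\xi_e-b_e^\top Bb_e.$$
This is a smooth coercive problem in finite dimension. Its first-order condition is
$$\tau B=p\sum_e\pi_et_eb_eb_e^\top,\qquad t_e:=\frac{h_e}{\sqrt{\|h_e\|^2+n^{-2}}}.\tag{8}$$
In particular, $\|t_e\|\le1$ and $\tau\|B(u)\|_{\rm op}\le\max_e|t_e(u)|$.

Define $Q=\sum_e\pi_e\mathbb E[t_e\xi_e]$. By (8),
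$$Q=\sum_e\pi_e\mathbb E[t_eh_e]+\frac\tau p\mathbb E\|B\|_F^2.$$
Since $\mathbb E[t_eh_e]\ge(\|h_e\|-1/n)_+$, it follows that
$$\mathbb E\|B\|_F^2\le pQ/\tau,\qquad \sum_e\pi_e\|h_e\|\le Q+2/n.\tag{9}$$
The function $h_e$ is linear in $a_ea_e^\top$. All $h_e$ and $t_e$ belonging to one plane $V_{ij}$ thus lie in a subspace of dimension at most three. Consequently, (4) applies to all of them simultaneously.

*Step 3: bound $Q$.* Let $\hat t_e$, $\hat\xi_e$ and $\hat B$ be the sums of these functions over $u'_1,\dots,u'_m$, divided by $\sqrt m$. By (4) and the choice of $\varepsilon$, the event
$$\Omega=\{\varepsilon\max_e|\hat t_e|\le1/2\}$$
has probability at least $1-(np)^{-4}$.

Put $\Delta=\varepsilon\sum_e\pi_e\hat t_ea_ea_e^\top$. On $\Omega$, the coefficients of $\tilde A\pm\Delta$ lie between $\pi_e/2$ and $3\pi_e/2$, so both matrices belong to $\mathcal C$. Also, by (8),
$$\tilde A^{-1/2}\Delta\tilde A^{-1/2}=\varepsilon\tau\hat B,$$
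and this matrix has operator norm at most $1/2$ on $\Omega$. Since $g_Y(\tilde A-\Delta)\ge0$,
$$g_Y(\tilde A+\Delta)\le2g_Y(\tilde A)-\tfrac1p\log\det\big(I-(\varepsilon\tau\hat B)^2\big)\le2\gamma+\tfrac2p\varepsilon^2\tau^2\|\hat B\|_F^2.$$
On the other hand,
$$\langle Y',\Delta\rangle=\frac{\varepsilon\sqrt m}n\sum_e\pi_e\hat t_e\hat\xi_e$$
has mean $\varepsilon\sqrt m\,Q/n$. The part of this mean arising outside $\Omega$ is at most $C/n^2$ in absolute value, because $\hat t_e$ and $\hat\xi_e$ have bounded fourth moments.

In the definition of $W$, use $\tilde A+\Delta$ on $\Omega$ and $\tilde A$ elsewhere. Since $\mathbb E\langle Y',\tilde A\rangle=0$, (9) gives
$$\gamma\ge W(Y)\ge\frac{\varepsilon\sqrt m}nQ-2\varepsilon^2\tau Q-2\gamma-\frac C{n^2}.$$
As $2\varepsilon^2\tau=\varepsilon\sqrt m/(2n)$, we conclude that
$$Q\le CL\gamma n^{3/4}.\tag{10}$$

*Step 4: return to one observation.* For $A\in\mathcal T$, let $E=A_0^{-1/2}(A-A_0)A_0^{-1/2}$. First-order optimality of $A_0$ gives
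$$\operatorname{tr}E-\log\det(I+E)\le p\gamma.$$
By (3), $E$ is the sum of a matrix with squared Frobenius norm at most $4p\gamma$ and a matrix with nuclear norm at most $4p\gamma$.

Use $\xi_e=h_e+b_e^\top Bb_e$ and $\|\tilde A^{-1/2}A_0^{1/2}\|_{\rm op}^2\le2$. For $u\in\mathcal B$, we obtain
$$z<\sum_e\big(\pi_e(u)+\pi_e^0\big)|h_e(u)|+4\sqrt{\gamma/p}\,\|B(u)\|_F+8\gamma\|B(u)\|_{\rm op}.\tag{11}$$
Apply (4), with a single summand, to the $h_e$ and to the entries of $B$. Outside a set of probability $(np)^{-4}$,
$$|h_e(u)|\le CL\|h_e\|\ \text{ for all }e,\qquad \|B(u)\|_F\le CL\sqrt{pQ/\tau},\qquad \|B(u)\|_{\rm op}\le CL/\tau.$$
By the definition of $\pi_e$, (9) and Markov's inequality,
$$\sum_e\big(\pi_e(u)+\pi_e^0\big)\|h_e\|\le4(Q+2/n)$$
with conditional probability at least $1/2$ given $\mathcal B$. Some $u\in\mathcal B$ therefore satisfies all these bounds. For that $u$, (10) and (11) give
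$$z\le CL\big(Q+1/n+\gamma/\tau\big)\le CL^2\gamma n^{3/4}.\qquad∎$$

### A.2 Proofs of the Results in Section 3

In this subsection, constants may depend on the observations, $\nu$ and the penalty weights. Write $T=\operatorname{tr}\Theta$. We always have
$$F(\Theta)\ge-\log\det\Theta+(p+\nu)\log\nu.$$
Hence $F$ is bounded below where $T\le1$, and any sublevel set on which $T$ is bounded is compact.

*Proof of Theorem 3.1.* By genericity,
$$(v^\top x_k)^2+(v^\top x_l)^2\ge2c|v|^2$$
for $k\ne l$ and all $v$ with at most two nonzero entries. Lemma A.1 gives $q_k+q_l\ge2cT$. Relabel so that $q_1$ is smallest. Then $q_k\ge cT$ for $k\ge2$.

Lemma A.2(1) gives $\det\Theta\le Cq_1^NT^{p-N}$. Since $\alpha(n-1)=p-N+\eta$, we obtain, for $T\ge1$,
$$F(\Theta)\ge(\alpha-N)\log(\nu+q_1)+\eta\log T-C.$$
Now $\nu\le\nu+q_1\le CT$ and $\alpha-N+\eta=\nu$. Therefore
$$F(\Theta)\ge\min(\eta,\nu)\log T-C,$$
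which proves the first two claims.

For the third, let $x$ be an observation with $N$ nodal domains, and set
$$Z=\sum_{ij\in G:\ x_ix_j>0}\Big(\frac{e_i}{x_i}-\frac{e_j}{x_j}\Big)\Big(\frac{e_i}{x_i}-\frac{e_j}{x_j}\Big)^\top.$$
The kernel of $Z$ is spanned by the restrictions of $x$ to its nodal domains. Thus $Zx=0$ and $\operatorname{rank}Z=p-N$. For $t\ge1$, the matrix $I+tZ$ is feasible, and
$$F(I+tZ)\le\big(\alpha(n-1)-(p-N)\big)\log t+C=\eta\log t+C.\qquad∎$$

Corollary 3.2 follows because a vector has one nodal domain on the complete graph if its sign is constant, and two otherwise.

If the sign constraint is dropped and $G$ is connected, we may include all edges of $G$ in $Z$. Its rank is then $p-1$, and the same calculation proves the assertion in Section 5.1.

*Proof of Theorem 3.3.* Genericity and the diagonally dominant decomposition in Lemma A.1 give $q_k\ge cT$ for every $k$. Since $\det\Theta\le T^p$, we obtain $F(\Theta)\ge\nu\log T-C$. ∎

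*Proof of Corollary 3.4.* The penalty vanishes on $\mathcal M^p(G_0)$, which settles $\eta<0$.

Otherwise, let $P_{ij}=|\Theta_{ij}|$ on penalized pairs and zero elsewhere, and put $b=\sum_{ij}P_{ij}$. The matrix $\Theta'=\Theta+P+bI$ lies in $\mathcal M^p(G_0)$ and satisfies $\Theta\preceq\Theta'\preceq\Theta+2bI$. Hence
$$F(\Theta')\le F(\Theta)+C\log(1+b)+C.$$
The penalty is at least $cb$, so the penalized objective is at least $F(\Theta')-C$. Apply Theorem 3.1 to $\Theta'$ and use $\operatorname{tr}\Theta\le\operatorname{tr}\Theta'$. ∎

### A.3 Proof of Theorem 4.3

Work on the events of Lemmas A.4 and A.5. For $\Theta\in\mathcal S$, write $A=A(\Theta)$ and $s=s(\Theta)$. Then
$$F(\Theta)-F(s\Theta^\star)=p\ell(A)+\alpha\sum_k\log\big(1+\omega_k(y_k-1)\big),\qquad \omega_k=\frac{psr_k^2}{\nu+psr_k^2}.$$
Concavity gives $\log(1+\omega(y-1))\ge\omega\log y$. The $\omega_k\in[0,1]$ are nonincreasing, so summation by parts gives $-\sum_k\omega_k\log y_k\le\Xi(A)$. Since $\alpha n\le3p/2$, Lemma A.5(1) yields
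$$F(\Theta)-F(s\Theta^\star)\ge p\big(\ell(A)/10-C\delta\big)-\alpha\Lambda(A).$$
At a global minimizer, the left side is nonpositive. Thus
$$\ell(A)\le C\delta+C\Lambda(A)/n.\tag{12}$$
In the diagonally dominant case, Lemmas A.1 and A.4(3) give $\Lambda(A)=0$. This proves the first claim.

For the second, we bound $\Lambda$ by stationarity. Relabel so that $y_1$ is smallest, and put $w_k=\alpha/(\nu+q_k)$. Stationarity under scaling gives $\sum_kw_kq_k=p$, and hence $\sum_kw_k=1$. Stationarity in the diagonal entries gives
$$(\Theta^{-1})_{ii}=\sum_kw_kx_{ki}^2.$$

Let $K=\max_{k,l,i}x_{ki}^2/x_{li}^2$. Lemma A.4(3) gives $1\le K\le R^2p/\varepsilon_0$. Applying Lemma A.2(2) to $x_1$, we obtain
$$N\le N_G(x_1)\le q_1\Big(w_1+K\sum_{k\ge2}w_k\Big).$$
In particular, $Kq_1\ge1$. Substituting $w_1q_1=\alpha-\nu+\nu\sum_{k\ge2}w_k$ gives
$$\eta\le(\nu+Kq_1)\sum_{k\ge2}w_k\le(\nu+1)(p+\nu)K\,\frac{q_1}{\min_{k\ge2}q_k}.$$
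By Lemma A.4(2), the last ratio is at most $R^2y_1/\varepsilon_0$. Therefore
$$\Lambda(A)\le CL+4\log R+\log\frac1{\min(\eta,1)}.$$
Insert this into (12) and use $L/n\le\delta$. ∎

### A.4 Proof of Theorem 4.4

The hypotheses imply $n\le p$ and $\nu/p\le2/n$. Put $\gamma=C_2L^5/(\beta n)$, with $C_2$ a large universal constant. Taking $C_1$ large relative to $C_2$ makes $\delta$ small and ensures $\gamma\le\delta$. Write $f=f_{\bar X}$ and $g=g_{\bar X}$.

*Step 1: the gain from refitting is small.* The function $V(Y)=-\min_{\mathcal C}f_Y$ is convex and $2$-Lipschitz for $\|\cdot\|_{\mathcal A}$. Moreover,
$$W(\bar X)=\mathbb E_{Y'}V(\bar X+Y')-V(\bar X).$$
Let $X^+$ be the average of $X$ over all $n+m$ observations, so that $\bar X+Y'=(1+m/n)X^+$. It is also the average of the means of all $n$-element subsets. Jensen's inequality therefore gives $\mathbb EV(X^+)\le\mathbb EV(\bar X)$. Consequently,
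$$\mathbb EW(\bar X)\le\frac{2m}n\,\mathbb E\|X^+\|_{\mathcal A}\le\frac{C\sqrt L}n.$$
By Markov's inequality, $W(\bar X)\le\gamma/2$ with probability at least $1-\beta/2$.

*Step 2: all near-minimizers are stable.* Put $Y_k=\bar X-X(u_k)/n$, which is independent of $u_k$. On the event of Lemma A.4,
$$\|Y_k\|_{\mathcal A}\le2C_0\delta,\qquad \sup_{\mathcal C}|g_{Y_k}-g|\le4C_0L/n\le\gamma/2.$$
Together with Step 1, this shows that every $Y_k$ meets the hypotheses of Lemma A.6.

For each $k$, the probability that $Y_k$ meets those hypotheses while $u_k$ violates the conclusion is at most $2(np)^{-3}$. Thus, with probability at least $1-\beta$, the events of Lemmas A.4 and A.5 hold and, for all $A\in\mathcal C$,
$$g(A)\le\gamma/2\quad\Longrightarrow\quad\max_k|\langle X(u_k),A\rangle|\le CL^2\gamma n^{3/4}\le\tfrac14.\tag{13}$$
We work on this event from now on.

*Step 3: compare the two likelihoods.* Define the compact set
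$$\mathcal U=\Big\{A\in\mathcal C:\operatorname{tr}A=1,\ \ell(A)\le3C_0\delta,\ \max_k|y_k(A)-1|\le\tfrac12\Big\}.$$
Since $n\le p$, Lemma A.3(3) gives $\sigma^2\le CL/n$ on $\mathcal U$. By Lemma A.5(2),
$$\frac1n\sum_k(y_k(A)-1)^2\le\frac{CL^5}n\qquad(A\in\mathcal U).\tag{14}$$

Let $A=A(\Theta)\in\mathcal U$ with $s(\Theta)=1$, and let $q=(q_k(\Theta))_k$. For $t>0$,
$$F(t\Theta)=\text{const}+p\ell(A)+\frac pn\sum_k\log y_k+H(tq),$$
where the constant depends on neither $t$ nor $\Theta$, and
$$H(q)=\frac\nu n\sum_k\log q_k+\alpha\sum_k\log\Big(1+\frac\nu{q_k}\Big).$$
If $q'_k/q_k\in[1/2,2]$ for all $k$, then $H(2tq')\le H(tq)+\nu\log4$. Hence $\min_tH(tq)$ is within $\nu\log4$ of its value at $\Theta^\star$.

On $\mathcal U$, we also have $f(A)=\ell(A)+\frac1n\sum_k(y_k-1)$ and $|\log y_k-(y_k-1)|\le(y_k-1)^2$. Using (14) and $\nu/p\le2/n$, we conclude that
$$\frac1p\min_{t>0}F(t\Theta)=\text{const}+f(A)+O(L^5/n)\quad\text{uniformly on }\mathcal U.\tag{15}$$

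*Step 4: construct the local minimizer.* Let $A_0$ minimize $f$ on $\mathcal C$, and put $A_1=A_0/\operatorname{tr}A_0$. Since $f(A_0)\le f(I/p)=0$, we have $\ell(A_1)\le2C_0\delta$ and $\operatorname{tr}A_0\ge3/4$. By (13), $A_1\in\mathcal U$.

Write $x=\langle\bar X,A_1\rangle$, so that $|x|\le C_0\delta$. Minimizing the formula for $f$ over all positive multiples of $A_1$ gives
$$f(A_0)\ge\ell(A_1)+\log(1-x)\ge f(A_1)-x^2.$$
Thus $g(A_1)\le CL/n$.

Let $\widehat\Theta$ minimize $F$ over $\{\Theta\in\mathcal S:A(\Theta)\in\mathcal U\}$. It exists because $\mathcal U$ is compact and $F$ diverges uniformly as the scale tends to zero or infinity. Put $\widehat A=A(\widehat\Theta)$. Comparison with $A_1$ in (15) gives
$$g(\widehat A)\le CL^5/n\le\gamma/2.$$
By (13), $\max_k|y_k(\widehat A)-1|\le1/4$. Also,
$$\ell(\widehat A)=f(\widehat A)+\langle\bar X,\widehat A\rangle\le\gamma+C_0\delta<3C_0\delta.$$
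Both inequalities defining $\mathcal U$ are therefore strict at $\widehat A$, so $\widehat\Theta$ is a local minimizer on $\mathcal S$. The first inequality in (13) gives the second bound of the theorem.

*Step 5: bound the symmetrized loss.* The direction $\Theta^\star$ is feasible at $\widehat\Theta$, so
$$\operatorname{tr}(\widehat\Theta^{-1}\Theta^\star)\le\alpha\sum_k\frac{q_k(\Theta^\star)}{\nu+q_k(\widehat\Theta)}\le\frac{\alpha}{s(\widehat\Theta)}\sum_k\frac1{y_k(\widehat A)}.$$
For $y\ge1/2$, we have $1/y\le1-(y-1)+2(y-1)^2$. Lemma A.4(1) and (14) then give
$$1+2\ell_{\rm sym}(\widehat\Theta)\le\Big(1+\frac\nu p\Big)\Big(1+C_0\delta+\frac{CL^5}n\Big)\le1+C\delta.$$
Finally, $L\le2\log p$ because $n\le p$. ∎
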